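# A short proof of asymptotic optimality for robust jackknife model averaging with nondegenerate prediction error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust jackknife model averaging (RJMA) combines $M$ robust regressions of dimension at most $\bar k$, with weights chosen by leave-one-out cross-validation. The main theorem of You, Wang and Zou states that the ratio of its final prediction error (FPE) to the smallest attainable FPE tends to one. We give a short, self-contained argument that applies one second-moment inequality twice. Under five of their six assumptions, and without their additional growth condition, we show that the two errors differ by $O_p\{(nM\bar k)^{1/2}\}$, which is $o_p(n)$. The ratio therefore tends to one whenever its denominator is finite and of larger order than $(nM\bar k)^{1/2}$, in particular when it is of order $n$. The original statement places no explicit condition on the denominator. An example shows that it is false without one.

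*Key words and phrases:* Contraction inequality, convexity, cross-validation, model averaging, robustness.

## 1. Introduction

Model averaging handles model uncertainty by combining several fitted models. A rule for choosing the weights is called asymptotically optimal if it predicts as well, to first order, as the best weights chosen with knowledge of the distribution. For least squares, this property was established for the Mallows criterion by Hansen (2007) and for the jackknife criterion by Hansen and Racine (2012).

Robust losses are harder to treat, because the estimators have no closed form and the loss may not be smooth. Lu and Su (2015) studied quantile regression, Wang and Zou (2019) composite quantile regression, and Wang et al. (2024) a robust Mallows-type criterion. The argument of Lu and Su (2015) first obtains a uniform rate for the jackknife estimators. It then expands the criterion by the identity of Knight (1998), and controls the resulting terms by covering the simplex and using exponential inequalities. You et al. (2025), hereafter YWZ, introduced RJMA for convex losses with a bounded derivative. Their optimality theorem is based on a generalization of Knight's identity, and requires six assumptions together with
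$$
M^3\bar k\log^2(\bar k^{1/2}\log n)/n^{1-\delta}\to0\quad\text{for some }0<\delta<1. \tag{1.1}
$$
This account of their proof relies on their main text, as we did not have access to their supplement.

Other work on general losses starts from a hypothesis that the candidate estimators converge; see Assumption 1 of Yu et al. (2024) and Assumption 3.2 of Gu et al. (2025). The closest argument to ours is that of Wan et al. (2025), who use symmetrization and contraction to obtain uniformity in the weights. They consider identically distributed data and a fixed number of folds. They also assume error bounds for the candidate estimators, which they verify for smooth losses. In the setting of YWZ, convergence of all $nM$ jackknife estimators has to be proved.

In this paper, we obtain both the convergence of the estimators and the uniformity in the weights from one inequality. Deleting an observation changes the increments of a Lipschitz objective by at most one bounded term. By convexity, a single event then confines all $n+1$ estimators of a model to the same small ball. On that event, the jackknife criterion is close to a sum of independent terms. The proof needs no expansion of the loss, covering, truncation or exponential inequality.

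Under Assumptions 1 and 3–6 of YWZ, and without (1.1), we bound the excess of the FPE over its minimum by $O_p\{(nM\bar k)^{1/2}\}$. Their conclusion follows when the minimum is finite and of larger order than this bound. This proviso is absent from their statement, and we show that their hypotheses alone do not imply their conclusion.

The tools are classical. Our inequality is a special case of symmetrization and contraction (Ledoux and Talagrand, 1991). We prove it in full, using the sign-by-sign argument found in Meir and Zhang (2003) and the two-point case of weak majorization (Marshall et al., 2011). Locating a convex minimizer from values on a sphere is the device of Hjort and Pollard (1993), and van de Geer (2008), among others, combines convexity with contraction for Lipschitz losses. Our contribution is to reduce the whole leave-one-out problem to these tools.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 gives some final remarks. All proofs are in the Supplementary Material included at the end.

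## 2. Model framework and the RJMA estimator

Let $(y_i,\boldsymbol x_i)$, $i=1,\dots,n$, be independent, with $y_i=\mu_i+\varepsilon_i$ and $\mu_i=\mu(\boldsymbol x_i)$. The law of $\varepsilon_i$ may depend on $i$ and on $\boldsymbol x_i$. Write $X=(\boldsymbol x_1,\dots,\boldsymbol x_n)^T$.

For $m=1,\dots,M$, model $m$ uses a subvector $\boldsymbol x_{i(m)}\in\mathbb R^{k_m}$ of $\boldsymbol x_i$. Let $\bar k=\max_m k_m$, and let $\breve{\boldsymbol x}_i$ collect the covariates that appear in at least one model. The models may change with $n$. As in YWZ, the symbol $h$ stands for a bounded nonnegative weight function on each of these covariate spaces. We abbreviate $h_{im}=h(\boldsymbol x_{i(m)})$ and $h_i=h(\breve{\boldsymbol x}_i)$.

Given a loss $\rho\ge0$, let $\widehat\Theta_{(m)}$ be a minimizer of
$$
\sum_{i=1}^n h_{im}\,\rho(y_i-\boldsymbol x_{i(m)}^T\Theta), \tag{2.1}
$$
and let $\widehat\Theta^{[-j]}_{(m)}$ be a minimizer of the same sum without its $j$th term. For $\boldsymbol w$ in the simplex $\mathcal W=\{\boldsymbol w\in[0,1]^M:\sum_m w_m=1\}$, put $\widehat\mu_i(\boldsymbol w)=\sum_m w_m\boldsymbol x_{i(m)}^T\widehat\Theta_{(m)}$. The RJMA weight vector $\widehat{\boldsymbol w}$ minimizes, over $\mathcal W$,
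$$
\mathrm{RCV}_n(\boldsymbol w)=\sum_{i=1}^n h_i\,\rho\Big(y_i-\sum_{m=1}^M w_m\boldsymbol x_{i(m)}^T\widehat\Theta^{[-i]}_{(m)}\Big). \tag{2.2}
$$
None of these minimizers needs to be unique.

## 3. Asymptotic theory

### 3.1 Asymptotic optimality

Let $\mathcal D_n$ denote the sample. The out-of-sample FPE is
$$
\mathrm{FPE}_n(\boldsymbol w)=\sum_{i=1}^n \mathrm E\big[h_i\,\rho\{\mu_i+\widetilde\varepsilon_i-\widehat\mu_i(\boldsymbol w)\}\,\big|\,\mathcal D_n\big],
$$
where, conditionally on $X$, the $\widetilde\varepsilon_i$ are an independent copy of the errors.

The pseudo-true parameter $\Theta^*_{(m)}$ minimizes
$$
Q_m(\Theta)=\sum_{i=1}^n\mathrm E\big[h_{im}\{\rho(y_i-\boldsymbol x_{i(m)}^T\Theta)-\rho(y_i)\}\big].
$$
Subtracting $\rho(y_i)$ avoids a moment condition, and does not change the minimizer when the uncentered expectation is finite. YWZ take $\Theta^*_{(m)}$ to be interior to the parameter space, so by convexity it minimizes $Q_m$ over all of $\mathbb R^{k_m}$. Define
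$$
\boldsymbol f_i=(\boldsymbol x_{i(1)}^T\Theta^*_{(1)},\dots,\boldsymbol x_{i(M)}^T\Theta^*_{(M)})^T,\qquad \xi_i^*(\boldsymbol w)=\mu_i-\boldsymbol f_i^T\boldsymbol w .
$$

We list the assumptions of YWZ with their original numbering. They are to hold almost surely, and $c$, $C$, $L$ and $\eta$ are positive constants.

**Assumption 1.** The function $\rho$ is convex and has a subgradient $\psi$ with $|\psi|\le L$. Given $\boldsymbol x_i$, the variable $\psi(\varepsilon_i)$ has mean zero, and $\rho$ is differentiable at $\varepsilon_i$ with probability one.

**Assumption 2.** For each $\boldsymbol w\in\mathcal W$, as $t\to0$,
$$\max_i\mathrm E\big([\psi\{\varepsilon_i+\xi_i^*(\boldsymbol w)+t\}-\psi\{\varepsilon_i+\xi_i^*(\boldsymbol w)\}]^2\mid X\big)\to0.$$

**Assumption 3.** Each function $R_i(t)=\mathrm E\{\psi(\varepsilon_i+t)\mid X\}$ is differentiable, and $R_i'\{\xi_i^*(\boldsymbol w)+t\}\ge c$ whenever $\boldsymbol w\in\mathcal W$ and $|t|\le\eta$.

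**Assumption 4.** For large $n$ and every $m$, the smallest eigenvalue of $\sum_i h_{im}\boldsymbol x_{i(m)}\boldsymbol x_{i(m)}^T$ is at least $cn$.

**Assumption 5.** $\max_i|\mu_i|\le C$, $\ \sup_{\boldsymbol x}h(\boldsymbol x)\|\boldsymbol x\|\le C$ and $\max_m\|\Theta^*_{(m)}\|\le C\bar k^{1/2}$.

**Assumption 6.** $\max_{i,m}\|\boldsymbol x_{i(m)}\|\le C\bar k^{1/2}$ and $M\bar k/n\to0$.

Let $\mathcal E_n$ be the event, determined by $X$, that the inequalities in Assumptions 3, 4 and 6 hold. We use only that nonrandom constants can be chosen so that $\mathrm P(\mathcal E_n)\ge1/2$ for large $n$. This remains true if the constants in the almost sure statements are allowed to depend on the realized covariates. Assumption 2 is not needed for our theorem.

To separate the part of the FPE that depends on the weights, define
$$
G_i(t)=\mathrm E\{\rho(\varepsilon_i+t)-\rho(\varepsilon_i)\mid X\}=\int_0^tR_i(s)\,ds .
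$$
By Assumptions 1 and 3, $G_i$ is convex and $L$-Lipschitz, with $G_i''=R_i'$. It is nonnegative because $R_i(0)=0$. We have $\mathrm{FPE}_n(\boldsymbol w)=N_n+\mathrm{EFPE}_n(\boldsymbol w)$, where
$$
N_n=\sum_{i=1}^nh_i\,\mathrm E\{\rho(\varepsilon_i)\mid X\},\qquad 
\mathrm{EFPE}_n(\boldsymbol w)=\sum_{i=1}^nh_i\,G_i\{\mu_i-\widehat\mu_i(\boldsymbol w)\}\ge0 .
$$
The second term is the excess FPE, in the terminology used by Gu et al. (2025). It is always finite.

**Theorem 1.** *Under Assumptions 1 and 3–6,*
$$
\mathrm{EFPE}_n(\widehat{\boldsymbol w})-\inf_{\boldsymbol w\in\mathcal W}\mathrm{EFPE}_n(\boldsymbol w)=O_p\{(nM\bar k)^{1/2}\}. \tag{3.1}
$$
*Consequently, if the FPE is nondegenerate in the sense that*
$$
N_n<\infty\ \text{ almost surely}\quad\text{and}\quad (nM\bar k)^{-1/2}\inf_{\boldsymbol w\in\mathcal W}\mathrm{FPE}_n(\boldsymbol w)\to\infty\ \text{ in probability}, \tag{3.2}
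$$
*then*
$$
\frac{\mathrm{FPE}_n(\widehat{\boldsymbol w})}{\inf_{\boldsymbol w\in\mathcal W}\mathrm{FPE}_n(\boldsymbol w)}\to1\quad\text{in probability}. \tag{3.3}
$$

*Proof.* See Section S2. □

Statement (3.3) is the conclusion of Theorem 1 of YWZ, obtained without Assumption 2 or (1.1). The first part of (3.2) is needed for the ratio to be defined. Since $\mathrm{FPE}_n\ge N_n$ and $M\bar k=o(n)$, the second part holds whenever the average noise level $N_n/n$ stays away from zero. This is the counterpart of the requirement $\mathrm E\rho(\varepsilon_1)>0$ for identically distributed data. The bound (3.1) needs neither part, so it also covers errors such as Cauchy errors, for which the FPE is infinite.

**Remark 1.** Assumptions 4–6 force $\bar k$ to be bounded. Indeed, for a model with $k_m=\bar k$, taking the trace in Assumption 4 gives
$$
cn\bar k\le\sum_ih_{im}\|\boldsymbol x_{i(m)}\|^2\le nC^2\bar k^{1/2}.
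$$
Hence, if (1.1) also holds, then $(nM\bar k)^{1/2}=o(n^{2/3})$, and $cn^{2/3}\le N_n<\infty$ already implies (3.2).

**Remark 2.** Our proof does not use the boundedness of $\bar k$. To admit growing dimensions, weaken the second part of Assumption 5 to $\sup_{\boldsymbol x}h(\boldsymbol x)\|\boldsymbol x\|\le C\bar k^{1/2}$ and suppose that $M\bar k^2/n\to0$. Section S2 then applies with $b=LC\bar k^{1/2}$, and gives (3.1) with the rate $\bar k(nM)^{1/2}$.

### 3.2 The need for a condition on the denominator

We do not claim that (3.2) is the weakest possible condition. It cannot, however, simply be removed.

**Proposition 1.** *There is a fixed design with $M=2$ and $\bar k=1$ such that Assumptions 1–6 and (1.1) hold and $N_n=1$, but for every $n\ge2$ the ratio in (3.3) is at least $2n/(n+1)$ with probability at least $1/2$.*

*Proof.* See Section S3. □

Thus Theorem 1 of YWZ must be read with some nondegeneracy condition. Our Theorem 1 covers the usual one, a minimal FPE of order $n$, and allows smaller orders as well.

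## 4. Concluding remarks

Under Assumptions 1 and 3–6 and a nondegenerate FPE, the optimality of RJMA follows from convexity, the Lipschitz property of the loss, and curvature of the expected loss near each pseudo-true parameter. The dependence among the jackknife estimators never has to be analysed, because one event controls them all. We have treated only the main optimality theorem of YWZ, and not their results on weight consistency or influence functions.

## Supplementary Material

### S1. A second-moment inequality

**Lemma 1.** *Let $U=\{u\in\mathbb R^d:\|u\|\le r\}$. Let $(g_i,a_i)$, $i=1,\dots,n$, be independent pairs, each consisting of a random function on $U$ and a random vector, such that*
$$
g_i(0)=0,\qquad |g_i(u)-g_i(v)|\le|a_i^T(u-v)|\ \ (u,v\in U),\qquad\|a_i\|\le b .
$$
*Then $Z=\sup_{u\in U}\sum_i\{g_i(u)-\mathrm Eg_i(u)\}$ satisfies $\mathrm EZ^2\le4nb^2r^2$.*

*Proof.* All suprema below are nonnegative, since $0\in U$. Let $\tilde g_i$ be independent copies of the $g_i$, and let $s_i$ be independent fair signs. By Jensen's inequality and the symmetry of $g_i-\tilde g_i$,
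$$
\mathrm EZ^2\le \mathrm E\Big\{\sup_U\sum_is_i(g_i-\tilde g_i)\Big\}^2\le4\,\mathrm E\Big(\sup_U\sum_is_ig_i\Big)^2 .
$$

We replace $g_i(u)$ by $a_i^Tu$, one index at a time, and show that the last expectation does not decrease. Condition on everything except $s_i$, and let $F$ be the current sum of the other terms. Put $A_\pm=\sup_u\{F(u)\pm g_i(u)\}$ and $B_\pm=\sup_u\{F(u)\pm a_i^Tu\}$. Then
$$
A_++A_-\le\sup_{u,v}\{F(u)+F(v)+|a_i^T(u-v)|\}=B_++B_- ,
$$
where the equality holds because $u$ and $v$ can be interchanged. Also $\max A_\pm\le\max B_\pm$, because $|g_i(u)|\le|a_i^Tu|$. Order the two pairs as $A_1\ge A_2$ and $B_1\ge B_2$. Then
$$
A_1^2+A_2^2=(A_1-A_2)A_1+A_2(A_1+A_2)\le A_1B_1+A_2B_2 .
$$
The Cauchy–Schwarz inequality gives $A_+^2+A_-^2\le B_+^2+B_-^2$, as required.

After all $n$ replacements, $\mathrm EZ^2\le4r^2\,\mathrm E\|\sum_is_ia_i\|^2\le4nb^2r^2$. □

### S2. Proof of Theorem 1

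Fix $\alpha\in(0,1)$ and set
$$
b=LC,\qquad r=32\,b\,c^{-2}\{M/(n\alpha)\}^{1/2}.
$$
By Assumption 5 and $\|\boldsymbol x_{i(m)}\|\le\|\breve{\boldsymbol x}_i\|$,
$$
Lh_{im}\|\boldsymbol x_{i(m)}\|\le b,\qquad Lh_i\|\boldsymbol x_{i(m)}\|\le b. \tag{S.1}
$$
Take $n$ so large that $\mathrm P(\mathcal E_n)\ge1/2$ and, by Assumption 6, $C\bar k^{1/2}r\le\eta$.

**Step 1: all estimators lie within $r$ of the pseudo-true parameters.** Fix $m$, and put
$$
g_i(u)=h_{im}\big[\rho\{y_i-\boldsymbol x_{i(m)}^T(\Theta^*_{(m)}+u)\}-\rho(y_i-\boldsymbol x_{i(m)}^T\Theta^*_{(m)})\big],\qquad D=\sum_{i=1}^ng_i .
$$
By the definition of $\Theta^*_{(m)}$, we have $\mathrm ED\ge0$ everywhere. Let $\|u\|=r$, and write $t_i=\boldsymbol x_{i(m)}^Tu$ and $\xi_i=\mu_i-\boldsymbol x_{i(m)}^T\Theta^*_{(m)}$. Then
$$
\mathrm ED(u)\ge \mathrm ED(u)-2\,\mathrm ED(u/2)=\mathrm E\sum_ih_{im}\{G_i(\xi_i-t_i)-2G_i(\xi_i-t_i/2)+G_i(\xi_i)\}.
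$$
Each second difference is nonnegative by convexity. On $\mathcal E_n$ it is at least $ct_i^2/4$, since $|t_i|\le\eta$ and $G_i''\ge c$ within $\eta$ of $\xi_i$ by Assumption 3. On $\mathcal E_n$ we also have $\sum_ih_{im}t_i^2\ge cnr^2$ by Assumption 4. Hence
$$
\mathrm ED(u)\ge c^2nr^2/8=4br(nM/\alpha)^{1/2}\qquad(\|u\|=r). \tag{S.2}
$$

Let $Z_m=\sup_{\|u\|\le r}\{\mathrm ED(u)-D(u)\}$. Lemma 1, applied to $-g_i$ with $a_i=Lh_{im}\boldsymbol x_{i(m)}$, gives $\mathrm EZ_m^2\le4nb^2r^2$. By Markov's inequality for $\sum_m Z_m^2$, with probability at least $1-\alpha$,
$$
\max_mZ_m\le2br(nM/\alpha)^{1/2}. \tag{S.3}
$$

On this event, (S.2) gives $D(u)>br\ge|g_j(u)|$ for every $m$, every $j$ and all $\|u\|=r$. So the convex functions $D,D-g_1,\dots,D-g_n$ vanish at the origin and are positive on the sphere of radius $r$. They are therefore positive outside it. Up to additive constants, they are the objective (2.1) and its leave-one-out versions, evaluated at $\Theta^*_{(m)}+u$. Thus (S.3) implies
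$$
\|\widehat\Theta_{(m)}-\Theta^*_{(m)}\|\le r\quad\text{and}\quad\|\widehat\Theta^{[-j]}_{(m)}-\Theta^*_{(m)}\|\le r\qquad\text{for all }j,m. \tag{S.4}
$$

**Step 2: the criterion tracks the prediction error.** Put
$$
T(\boldsymbol w)=\sum_ih_i\{\rho(y_i-\boldsymbol f_i^T\boldsymbol w)-\rho(y_i)\},\qquad 
\Delta=\sup_{\boldsymbol w\in\mathcal W}\big|T(\boldsymbol w)-\mathrm E\{T(\boldsymbol w)\mid X\}\big| .
$$
The simplex lies in the unit ball, and $\|Lh_i\boldsymbol f_i\|\le bC(M\bar k)^{1/2}$ by (S.1) and Assumption 5. Apply Lemma 1 conditionally on $X$ to the summands of $T$ and of $-T$, with $a_i=Lh_i\boldsymbol f_i$. This gives
$$
\mathrm E\Delta^2\le8b^2C^2nM\bar k. \tag{S.5}
$$

Now replace every estimator by its pseudo-true parameter. This turns $\mathrm{RCV}_n$ into $T+\sum_ih_i\rho(y_i)$, and $\mathrm{EFPE}_n$ into $\mathrm E(T\mid X)+\sum_ih_iG_i(\mu_i)$. Under (S.4), each summand changes by at most $br$, because $\rho$ and $G_i$ are $L$-Lipschitz, the weights sum to one, and (S.1) holds. Therefore
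$$
\sup_{\boldsymbol w\in\mathcal W}|\mathrm{RCV}_n(\boldsymbol w)-\mathrm{EFPE}_n(\boldsymbol w)-\gamma_n|\le\Delta+2nbr,
$$
where $\gamma_n=\sum_ih_i\{\rho(y_i)-G_i(\mu_i)\}$ does not depend on $\boldsymbol w$.

Since $\widehat{\boldsymbol w}$ minimizes $\mathrm{RCV}_n$, the left side of (3.1) is at most $2\Delta+4nbr$ under (S.4). By (S.5) and Markov's inequality, with probability at least $1-2\alpha$ it is at most
$$
\alpha^{-1/2}\big\{6bC(nM\bar k)^{1/2}+128\,b^2c^{-2}(nM)^{1/2}\big\}.
$$
This proves (3.1). When $N_n<\infty$, the left side of (3.1) equals $\mathrm{FPE}_n(\widehat{\boldsymbol w})-\inf_{\mathcal W}\mathrm{FPE}_n$. Dividing by the infimum and using (3.2) gives (3.3). □

### S3. Proof of Proposition 1

Define $\rho$ by $\rho(0)=\rho'(0)=0$ and $\rho''(t)=2\min\{1,(5-|t|)_+\}$. It is convex, its derivative is bounded and Lipschitz, and $\rho(t)=t^2$ for $|t|\le4$. Let
$$
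\boldsymbol x_1=(1,2)^T,\qquad \boldsymbol x_i=(1,1)^T\ \ (i\ge2),\qquad \mu_i=x_{i1}=1 .
$$
Let $\varepsilon_1$ be a fair sign, and let $\varepsilon_i=0$ for $i\ge2$. Model $m\in\{1,2\}$ uses only the $m$th covariate. Take $h(\boldsymbol x)=\min(1,3/\|\boldsymbol x\|)$, so that $h_i=h_{im}=1$ and $N_n=1$.

Every least squares solution used below has its residuals in $(-4,4)$. By convexity, it is therefore also the unique solution under $\rho$. In particular, $\Theta^*_{(1)}=1$ and $\Theta^*_{(2)}=(n+1)/(n+3)$, so $|\xi_i^*(\boldsymbol w)|\le1$. Hence $R_i'\{\xi_i^*(\boldsymbol w)+t\}=2$ for $|t|\le1$, which verifies Assumption 3. Assumption 1 holds by symmetry, and Assumption 2 holds because $\psi$ is Lipschitz. Assumptions 4–6 and (1.1) are immediate.

Suppose that $\varepsilon_1=1$, which has probability $1/2$. Then $y_i=x_{i2}$ for all $i$, so every estimator in model 2 equals one and $\mathrm{RCV}_n(0,1)=0$. Since $\widehat\Theta^{[-1]}_{(1)}=1$, the first term of $\mathrm{RCV}_n(\boldsymbol w)$ is $w_1^2$. Thus $\widehat{\boldsymbol w}=(0,1)^T$, and
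$$
\mathrm{FPE}_n(\widehat{\boldsymbol w})=\mathrm E(\widetilde\varepsilon_1-1)^2=2 .
$$
On the other hand, $\widehat\Theta_{(1)}=1+1/n$, so $\mathrm{FPE}_n(1,0)=1+1/n$. The ratio in (3.3) is therefore at least $2n/(n+1)$. □
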